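# Cost-Independent Solutions of Generalized Nash Equilibrium Problems with Generic Shared Constraints and their Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$-player Generalized Nash Equilibrium Problems on a bounded convex set with a Slater point. The shared constraints are assumed to be in general position, so each of them involves every player. We prove that if all $m$ constraints are linear and shared and $m<2^N$, then there is a vertex from which no player can move alone. This vertex is an equilibrium for all objective functions, convex or not. The bound is sharp for players with one variable each. If no such point exists, Brouwer's fixed point problem in dimension $\lfloor N/2\rfloor$ can be embedded in games on the given set.

For linear constraints in $n$ variables that are all shared, a cost-independent equilibrium can be computed in polynomial time if $m\le 4n-5$ and two players have one variable each. It can be computed in smoothed polynomial time if $m<2^N$, $m=O(n)$, and the players have bounded dimension. For smooth objectives, a KKT error bound holds at every nondegenerate vertex of this kind, with suitable multipliers. We also give an existence criterion and an approximation algorithm that admit certain private and nonlinear constraints.

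**Keywords.** Generalized Nash Equilibrium Problem, shared constraints, existence of equilibria, smoothed complexity, local error bound condition

## 1 Introduction

In the Generalized Nash Equilibrium Problem (GNEP) studied here, each of $N\ge2$ players chooses $x^\nu\in\mathbb R^{n_\nu}$ in order to solve

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad g_i(x^\nu,x^{-\nu})\le0\quad(i\in S\cup P_\nu).\tag{1}$$

The sets $S,P_1,\dots,P_N$ partition $\{1,\dots,m\}$. The constraints in $S$ are *shared*. Those in $P_\nu$ are *private* and depend on $x^\nu$ only. We put $n:=n_1+\dots+n_N$ and call player $\nu$ *scalar* if $n_\nu=1$. Throughout, the $g_i:\mathbb R^n\to\mathbb R$ are convex and continuously differentiable, and

$$X:=\{x\in\mathbb R^n\mid g(x)\le0\}$$

is bounded and has a Slater point. After a translation, $g(0)<0$. An *equilibrium* is a point $x\in X$ such that each $x^\nu$ is a global solution of (1). Nothing is assumed about the $\theta_\nu$ unless stated.

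Dreves, Facchinei, Fischer, and Herrich [10] asked for a method that solves GNEPs from any starting point and to high precision. They identified shared constraints as the main obstacle, since these make the Karush-Kuhn-Tucker (KKT) system singular. Their local regularity condition was later weakened in [15, 12]. Global guarantees for efficient methods still rest on conditions involving the objectives, such as nonsingular Newton matrices [10] or some form of monotonicity [8, 16]. The classical existence theorems need each player's objective to be convex or quasiconvex in his own variables [7, 20]. Without monotonicity, even approximate local equilibria on a shared polytope are PPAD-hard to find [6, 1]. For bimatrix games, small random perturbations of the payoffs do not remove the hardness [4].

We show that shared constraints in general position can make all conditions on the objectives unnecessary. Call $x\in X$ *locked* if, for every $\nu$, the feasible set of (1) is the singleton $\{x^\nu\}$. These are exactly the points that are equilibria for all objectives. Under the general position condition of Assumption 1 below, our contributions are the following.

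- **Existence.** If all constraints are linear and shared and $m\le\sum_\nu2^{\nu-1}n_\nu$, in particular if $m<2^N$, then $X$ has a locked vertex (Theorem 2). The first bound is sharp if players $1,\dots,N-1$ are scalar. For linear constraints it also suffices that more than $\log_2|S|$ players have no private constraints (Corollary 1).
- **A dichotomy.** Either $X$ has a locked point, or games on $X$ with strongly convex player problems encode Brouwer's problem in dimension $\lfloor N/2\rfloor$ (Theorem 3).
- **Exact algorithms**, when all constraints are linear and shared. With two scalar players and $m\le4n-5$, a locked point can be found in polynomial time (Theorem 5). Under Gaussian perturbation of the constraints, with $m<2^N$ and players of bounded dimension, the expected time is polynomial for $m=O(n)$ and quasi-polynomial for $m=n^{O(1)}$ (Theorem 7).
- **A deterministic approximation algorithm.** For linear constraints and $\lfloor\log_2|S|\rfloor+1$ scalar players without private constraints, quasi-polynomially many quadratic programs give an exact equilibrium after the shared constraints are relaxed by at most $\varepsilon$ (Theorem 6). The count depends on $|S|$, $1/\varepsilon$, and the scale of the data.

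General position excludes sparse coupling, and our existence results do not cover games in which all players have bounded private strategy sets. Moreover, a locked equilibrium may be bad for every player. The results therefore also show how weak the unrefined equilibrium concept is. Variational equilibria remain as hard as Brouwer's problem on every set $X$ considered here.

To relate our results to [10], suppose for the moment that all functions have locally Lipschitz second derivatives. Let $G$ list the constraints of all players, so that each shared constraint occurs $N$ times. Let $E(x)$ be the block diagonal matrix whose $\nu$-th block has the columns $\nabla_{x^\nu}g_i(x)$, $i\in S\cup P_\nu$. With $F(x,\lambda):=(\nabla_{x^\nu}\theta_\nu(x))_{\nu=1}^N+E(x)\lambda$ and $z=(x,\lambda,w)$, the KKT system reads

$$H(z):=\begin{pmatrix}F(x,\lambda)\\G(x)+w\\w\circ\lambda\end{pmatrix}=0,\qquad z\in\Omega:=\{z\mid\lambda\ge0,\ w\ge0\}.\tag{2}$$

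Call a solution $z^*$ *regular* if there is a set $\alpha$, containing exactly one copy of each active constraint, such that $\lambda^*_\alpha>0$ and

$$\begin{pmatrix}J_xF(x^*,\lambda^*)&E_\alpha(x^*)\\JG_\alpha(x^*)&0\end{pmatrix}\tag{3}$$

is nonsingular. For $z\in\Omega$ near a regular solution, the distance to the solution set of (2) is $O(\|H(z)\|)$. Moreover, the LP-Newton method of [11] started at $z$ terminates at a solution or converges Q-quadratically to one [10, Theorems 1 and 3]. The global result [10, Theorem 4] requires $JH$ to be nonsingular on

$$Z_I:=\{z\mid\lambda>0,\ w>0,\ G(x)+w>0\}.$$

Theorem 4 below shows that, for linear constraints, a nondegenerate locked vertex always gives a regular solution and always rules out this global hypothesis.

Several earlier ideas are related to ours. Player-dependent weights on multipliers go back to Rosen [20], see also [13], and degree theory was applied to shared constraints in [19]. Dorsch, Jongen, and Shikhman [9] showed that shared constraints produce stable equilibria that are Fritz John points but not KKT points. The inefficiency of non-variational equilibria is studied in [18]. For scalar players and linear shared constraints in general position, the absence of locked points means that the coordinate axes X-ray $X$ in the sense of Soltan, see [2]. We know of no earlier result that derives locked points from the number of constraints.

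Section 2 contains the existence theory and its consequences for (2). Section 3 presents the algorithms.

We write $\nabla_\nu$ for $\nabla_{x^\nu}$, $t_+$ for $\max\{t,0\}$, and $\|\cdot\|$ for the Euclidean norm. For $x\in X$ let $I(x):=\{i\mid g_i(x)=0\}$ and

$$\Delta(x):=\Big\{y\in\mathbb R^m_+\ \Big|\ \sum_iy_i=1,\ y_i=0\text{ for }i\notin I(x)\Big\}.$$

Linear constraints are written as $g_i(x)=a_i^\top x-b_i$. The matrix $A$ has the rows $a_i^\top$, and $a_i^\nu$ is the block of $a_i$ belonging to player $\nu$.

## 2 Existence of locked equilibria

General position is understood as follows.

**Assumption 1.** One of the following conditions holds.

(a) All constraints are linear. For each $\nu$ and each $i\in S$, the vector $a_i^\nu$ does not lie in the span of fewer than $n_\nu$ of the vectors $a_j^\nu$, $j\ne i$.

(b) Each shared constraint is strictly convex in $x^\nu$ for each $\nu$.

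For fixed linear private constraints, (a) holds for almost all shared rows. For scalar players it says that the shared rows have no zero entries.

**Example 1.** Let two scalar players share the constraints

$$2x_1-x_2\le1,\qquad-x_1+2x_2\le1,\qquad-x_1-x_2\le1.$$

At $(1,1)$, any change of a single variable violates one of the first two constraints. Hence this vertex is locked, and the corresponding vertex stays locked under small changes of the data. For $\theta_\nu=x_\nu^2$ it is an equilibrium although it maximizes both objectives over $X$. □

We first give a certificate for a player being unable to move.

**Lemma 1.** *Let Assumption 1 hold, and fix $x\in X$ and a player $\nu$. Suppose that $y\ge0$ is supported on $I(x)$, that $y_S\ne0$, and that $\sum_iy_i\nabla_\nu g_i(x)=0$. Then $x^\nu$ is the only feasible point of (1).*

*Proof.* If $\xi$ is feasible and $y_i>0$, convexity gives

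$$0\ge g_i(\xi,x^{-\nu})\ge\nabla_\nu g_i(x)^\top(\xi-x^\nu).$$

The right-hand sides have weighted sum zero, so both inequalities are equalities. In case (b), this implies $\xi=x^\nu$. In case (a), some shared $a_i^\nu$ is a linear combination of the other $a_j^\nu$ with $y_j>0$. These vectors therefore span $\mathbb R^{n_\nu}$. Since $\xi-x^\nu$ is orthogonal to all of them, it vanishes. □

Slater's condition gives

$$\nabla g_i(x)^\top x\ge-g_i(0)>0\qquad\text{for all }x\in X,\ i\in I(x).\tag{4}$$

Thus no nontrivial nonnegative combination of the active gradients vanishes. Our main idea is to let each player rescale his own block of each gradient. This can move all the gradients into one halfspace, and a degree argument then forces a vanishing combination on the way.

**Lemma 2.** *Let $u\in\mathbb R^n\setminus\{0\}$, and let $\omega_i^\nu:\mathbb R^n\to(0,\infty)$ be continuous. Then there are $x\in X$, $y\in\Delta(x)$, $t\in[0,1]$, and $s\ge0$ such that $(1-t)s=0$ and*

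$$\sum_{i=1}^my_i\big(1-t+t\,\omega_i^\nu(x)\big)\nabla_\nu g_i(x)=s\,u^\nu\qquad(\nu=1,\dots,N).\tag{5}$$

*If $s=0$ and Assumption 1 holds, then $x$ is locked.*

*Proof.* Let $p(x):=\frac12\sum_ig_i(x)_+^2$ and $U_\varepsilon:=\{x\mid p(x)<\varepsilon\}$ for $\varepsilon>0$. This set is open and contains $0$. It is bounded because the convex function $p$ has the nonempty bounded level set $X$. Define $\Phi_t:\mathbb R^n\to\mathbb R^n$ by

$$\Phi_t^\nu(x):=\sum_ig_i(x)_+\big(1-t+t\,\omega_i^\nu(x)\big)\nabla_\nu g_i(x).$$

Then $\Phi_0=\nabla p$, and $x^\top\Phi_0(x)\ge p(x)=\varepsilon$ on $\partial U_\varepsilon$. Hence $\deg(\Phi_0,U_\varepsilon,0)=1$.

Deform $\Phi_0$ into $\Phi_1$ through the maps $\Phi_t$, and then linearly into the constant map $-u$, which has degree zero. By homotopy invariance, one of these maps vanishes at some $x_\varepsilon\in\partial U_\varepsilon$. Therefore $\Phi_t(x_\varepsilon)=su$ for some $t\in[0,1]$ and $s\ge0$ with $(1-t)s=0$.

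Divide this equation by $\sum_jg_j(x_\varepsilon)_+>0$. We obtain (5) at $x_\varepsilon$, with $y$ in the unit simplex and a rescaled $s$. All quantities stay bounded as $\varepsilon\downarrow0$, so we may pass to a convergent subsequence. The limit $x$ lies in $X$. If $y_i>0$ in the limit, then $g_i(x_\varepsilon)>0$ eventually, and hence $i\in I(x)$.

Finally, let $s=0$. The gradient of a private constraint has at most one nonzero block. Thus $y_S=0$ would turn (5) into a vanishing nontrivial nonnegative combination of active gradients, contrary to (4). So $y_S\ne0$, and Lemma 1 applies to each player with his rescaled coefficients. □

Given $u$ and $\tau>0$, we always use the weights

$$\omega_i^\nu(x):=1+\tau\big(-c_i^\nu(x)\big)_+,\qquad\text{where}\quad c_i^\nu(x):=\nabla_\nu g_i(x)^\top u^\nu.\tag{6}$$

If $s>0$ in Lemma 2, then $t=1$, and taking the inner product of (5) with $u$ yields

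$$0<\sum_iy_i\Big(\sum_\nu c_i^\nu(x)-\tau\sum_\nu\big(-c_i^\nu(x)\big)_+^2\Big).\tag{7}$$

To obtain a locked point it is thus enough to exclude (7).

**Theorem 1.** *Let Assumption 1 hold. Suppose there is $u\ne0$ such that, for all $x\in X$ and $i\in I(x)$,*

- *$\nabla_\nu g_i(x)^\top u^\nu<0$ for at least one player $\nu$ if $i$ is shared,*
- *$\nabla g_i(x)^\top u\le0$ if $i$ is private.*

*Then $X$ has a locked point.*

*Proof.* For $i\in S$, the continuous function $\sum_\nu(-c_i^\nu)_+^2$ is positive on the compact set $\{x\in X\mid g_i(x)=0\}$. For large $\tau$, the bracket in (7) is therefore negative on this set. For an active private constraint the bracket is nonpositive. Hence (7) is impossible. □

For example, Theorem 1 applies with $u=(1,\dots,1)$ to scalar players with private bounds $x_\nu\ge0$ and any number of linear shared constraints, provided that each shared row has a negative entry and no zero entry. In economic terms, every resource has a supplier.

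If there are not too many shared constraints, a suitable $u$ exists automatically.

**Lemma 3.** *Let Assumption 1(a) hold, let $1\le k\le N$, and let $r\ge0$ be an integer with*

$$|S|\le\sum_{\nu=1}^k2^{\nu-1}n_\nu+2^kr.$$

*Then there are nonzero $u^1,\dots,u^k$ such that at most $r$ indices $i\in S$ satisfy $(a_i^\nu)^\top u^\nu\ge0$ for all $\nu\le k$.*

*Proof.* Consider at most $n_\nu+2q$ of the shared blocks $a_i^\nu$. Any $n_\nu$ or fewer of them are linearly independent. We claim that some $u^\nu\ne0$ has a negative inner product with all but at most $q$ of them.

This is clear if there are at most $n_\nu$ vectors. Otherwise, choose $v\ne0$ orthogonal to $n_\nu-1$ of them. At most $2q+1$ vectors remain, and none of these is orthogonal to $v$. After replacing $v$ by $-v$ if necessary, at most $q$ have a positive inner product with $v$. A small perturbation of $v$ makes the $n_\nu-1$ zero products negative and preserves the other signs. This proves the claim.

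Put $q_k:=r$ and $q_{\nu-1}:=n_\nu+2q_\nu$, so that $|S|\le q_0$. For $\nu=1,\dots,k$, apply the claim with $q=q_\nu$ to the rows that have not yet produced a negative product. At most $r$ rows remain. □

Taking $r=0$ and $u^\nu=0$ for $\nu>k$ in Theorem 1 gives the following result.

**Corollary 1.** *Let Assumption 1(a) hold. If $k\ge1$ players have no private constraints and $|S|<2^k$, then $X$ has a locked point, whatever the dimensions and the private constraints of the other players.*

If all constraints are shared, we can improve the count and locate the locked point. For $1\le k\le N-1$ define

$$D_k:=n_1+\dots+n_k,\qquad M_k:=\sum_{\nu=1}^k2^{\nu-1}n_\nu+2^k(n-D_k),\qquad W_k:=\mathbb R^{D_k}\times\{0\}\subset\mathbb R^n.$$

The numbers $M_k$ increase with $k$, and

$$2^N-1\le M:=M_{N-1}=\sum_{\nu=1}^N2^{\nu-1}n_\nu\le2^n-1.$$

Let $A_{>k}$ consist of the last $n-D_k$ columns of $A$. A *$W_k$-vertex* is a vertex of $X$ that maximizes $c^\top x$ over $X$ for some $c\in W_k\setminus\{0\}$.

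**Theorem 2.** *Let all constraints be shared, and let Assumption 1(a) hold.*

*(a) If $m\le M$, then $X$ has a locked vertex.*

*(b) If $m\le M_k$ and any $n-D_k$ rows of $A_{>k}$ are linearly independent, then some $W_k$-vertex is locked.*

*Proof.* Part (a) is the case $k=N-1$ of (b). To prove (b), apply Lemma 3 with $r=n-D_k$ and set $u^\nu:=0$ for $\nu>k$. The numbers $c_i^\nu$ in (6) do not depend on $x$. Consider the compact set

$$Y:=\Big\{y\ge0\ \Big|\ \sum_iy_i=1,\ A_{>k}^\top y=0\Big\}.$$

Every $y\in Y$ has more than $r$ positive entries. Its support therefore contains a row with $c_i^\nu<0$ for some $\nu$. Thus $\sum_iy_i\sum_\nu(-c_i^\nu)_+^2$ is bounded away from zero on $Y$, and for large $\tau$ no $y\in Y$ satisfies (7).

Now take $x,y,t,s$ from Lemma 2. For $\nu>k$ we have $\omega_i^\nu=1$ and $u^\nu=0$, so (5) gives $y\in Y$. Hence $s=0$.

Let $x^*$ be a vertex with $I(x^*)\supseteq I(x)$. Since the gradients are constant, (5) also holds at $x^*$, and $x^*$ is locked by Lemma 1. It maximizes $c^\top x$ for $c:=A^\top y\in W_k$, and $c\ne0$ by (4). □

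The next example shows that the exponential threshold is the true one.

**Example 2.** For each $\nu$ choose $n_\nu+1$ vectors that positively span $\mathbb R^{n_\nu}$, and let $h_\nu(x^\nu)$ be their largest inner product with $x^\nu$. Let the rows of $\bar A$ be all $\prod_\nu(n_\nu+1)$ combinations of one such vector per player. Then

$$\bar X:=\{x\mid\bar Ax\le\mathbf 1\}=\Big\{x\ \Big|\ \sum_\nu h_\nu(x^\nu)\le1\Big\}.$$

At a boundary point $\bar x$, choose $\nu$ with $\bar x^\nu\ne0$. Every active row satisfies $(\bar a_i^\nu)^\top\bar x^\nu=h_\nu(\bar x^\nu)>0$. So player $\nu$ strictly decreases all active constraints by moving along $-\bar x^\nu$.

It follows that $\{x\mid Ax\le\mathbf 1\}$ has no locked point for any $A$ near $\bar A$. Indeed, these sets are uniformly bounded, so locked points for a sequence $A\to\bar A$ would have a subsequence converging to some $\bar x\in\partial\bar X$. Eventually their active sets would lie in $I(\bar x)$, and the move along $-\bar x^\nu$ would be feasible.

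If $n_1=\dots=n_{N-1}=1$, the number of rows is $2^{N-1}(n_N+1)=M+1$. In this case, Theorem 2(a) fails on an open set of matrices as soon as one more constraint is allowed. □

We now show what happens when there is no locked point.

**Theorem 3.** *Under Assumption 1, exactly one of the following statements holds.*

*(a) $X$ has a locked point.*

*(b) There are $r,\varepsilon>0$ and a convex $C^1$ function $\Psi$ with the following property. For all maps $\varphi^\nu:\mathbb R^{n-n_\nu}\to\mathbb R^{n_\nu}$ with $\|\varphi^\nu\|\le r$, the equilibria for*

$$\theta_\nu(x):=\Psi(x)+\varepsilon\|x^\nu-\varphi^\nu(x^{-\nu})\|^2$$

*are exactly the fixed points of $\varphi(x):=(\varphi^\nu(x^{-\nu}))_{\nu=1}^N$.*

*Proof.* If (b) holds, then $\varphi=0$ gives a game whose only equilibrium is the interior point $0$. This excludes (a).

Suppose that (a) fails, and let $\Gamma$ be the compact set of points of $X$ with an active shared constraint. At $\bar x\in\Gamma$ some player $\nu$ can move. By Lemma 1 and (4), no nontrivial nonnegative combination of the vectors $\nabla_\nu g_i(\bar x)$, $i\in I(\bar x)\cap(S\cup P_\nu)$, vanishes. Gordan's theorem gives a unit vector $d$ having a negative inner product with all of them. On a small closed ball $U$ around $\bar x$ these strict inequalities persist, and the constraints outside $I(\bar x)$ stay below $-\delta_U$ for some $\delta_U>0$.

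Cover $\Gamma$ by finitely many such balls. Choose $\delta>0$ smaller than all their $\delta_U$ and all $-g_i(0)$, and put

$$\Psi(x):=\sum_{i\in S}\big(g_i(x)+\delta\big)_+^2.$$

At each $x\in U\cap\Gamma$, the direction $d$ is feasible for player $\nu$ and satisfies $\nabla_\nu\Psi(x)^\top d<0$. By compactness, these derivatives are at most $-\kappa$ for some common $\kappa>0$. Choose $\varepsilon$ with $2\varepsilon\operatorname{diam}X<\kappa$. Choose $r$ so small that $\max_\nu\|x^\nu\|\le r$ implies $g_i(x)\le-\delta$ for all $i$.

Then $\varphi(x)\in X$ and $\Psi(\varphi(x))=0$ for all $x$. On $U\cap\Gamma$, the direction $d$ is a descent direction for $\theta_\nu$, so $\Gamma$ contains no equilibrium. At an equilibrium $x\notin\Gamma$, every player can move a little towards $\varphi^\nu(x^{-\nu})$. Adding the first-order conditions and using the convexity of $\Psi$, we get

$$0\le\big(\nabla\Psi(x)+2\varepsilon(x-\varphi(x))\big)^\top(\varphi(x)-x)\le-\Psi(x)-2\varepsilon\|x-\varphi(x)\|^2.$$

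Thus $x=\varphi(x)$. Conversely, a fixed point is feasible and gives each player the least possible cost, namely zero. □

To embed Brouwer's problem, let $f$ be a self-map of the cube $[-r,r]^{\lfloor N/2\rfloor}$. Form two groups of $\lfloor N/2\rfloor$ players and use one coordinate of each player. Let the first group's targets be the second group's coordinates, projected onto the cube. Let the second group's targets be $f$ applied to the first group's projected coordinates, and set all other targets to zero. The fixed points of $\varphi$ then correspond to those of $f$. For Lipschitz maps, finding approximate fixed points is PPAD-hard from dimension two on [3] and needs exponentially many evaluations in the dimension [14].

The variational equilibria for $\theta_\nu=\|x^\nu-\varphi^\nu(x^{-\nu})\|^2$ are the $x\in X$ with $(x-\varphi(x))^\top(x'-x)\ge0$ for all $x'\in X$. If $\varphi$ maps into $X$, these are again the fixed points of $\varphi$. So variational equilibria are hard in both cases of Theorem 3.

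We close this section by returning to (2). A vertex is *nondegenerate* if exactly $n$ constraints are active there. For given $A$, all vertices are nondegenerate for almost every $b$.

**Theorem 4.** *Let the constraints be linear, and let $x^*$ be a nondegenerate locked vertex. For all objectives with locally Lipschitz second derivatives, the following assertions hold.*

*(a) There is a regular solution $z^*=(x^*,\lambda^*,w^*)$ of (2). Hence the local error bound holds at $z^*$, and the LP-Newton method is locally Q-quadratically convergent there.*

*(b) $JH$ is singular at some point of $Z_I$.*

*Proof.* (a) Let $B:=I(x^*)$. Since player $\nu$ cannot move, Farkas' lemma shows that the vectors $a_i^\nu$, $i\in B\cap(S\cup P_\nu)$, positively span $\mathbb R^{n_\nu}$. So he has KKT multipliers, and there are $\bar d_i^\nu>0$ with

$$\sum_{i\in B\cap(S\cup P_\nu)}\bar d_i^\nu a_i^\nu=0.\tag{8}$$

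Adding $\bar d^\nu$ makes all his multipliers of active constraints positive.

The matrix $A_B$ is nonsingular. Laplace expansion along the players' columns gives a partition $B=B_1\cup\dots\cup B_N$ such that $(a_i^\nu)_{i\in B_\nu}$ is a basis of $\mathbb R^{n_\nu}$. A private row is necessarily assigned to its owner. Let $\alpha$ select player $\nu$'s copy of each constraint in $B_\nu$. Then $E_\alpha$ and $JG_\alpha$ are nonsingular $n\times n$ matrices, so (3) is nonsingular regardless of $J_xF$.

(b) Fix $x=x^*$. The matrix $Q:=J_xF(x^*,\lambda)$ does not depend on $\lambda$. Block elimination shows that, for $z\in Z_I$, the matrix $JH(z)$ is singular if and only if $Q+K(d)$ is singular, where

$$d:=\lambda/w\ \text{(componentwise)},\qquad K(d):=E\operatorname{diag}(d)\,JG.$$

Every $d>0$ arises from some $z\in Z_I$, and $K(\mathbf 1)=A^\top A$ is positive definite.

Suppose that $JH$ is nonsingular on $Z_I$. Then $\det(Q+K(d))$ has constant sign for $d>0$, and large multiples of $\mathbf 1$ show that this sign is positive. By scaling and continuity, $\det K(d)\ge0$ for all $d\ge0$.

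Now set the components of $d$ belonging to inactive constraints to zero. Then $K(d)=V(d)A_B$, where the $i$-th column of $V(d)$ has the blocks $d_i^\nu a_i^\nu$ for $i\in S\cup P_\nu$ and zero blocks otherwise. The function $q(d):=\det V(d)\det A_B$ is nonnegative on the nonnegative orthant and affine in each variable separately. By (8), $q(\bar d)=0$.

An affine function that is nonnegative on $[0,\infty)$ and has a positive zero vanishes identically. Changing the components of $\bar d$ to $1$ one at a time therefore gives $q(\mathbf 1)=0$. But $q(\mathbf 1)=(\det A_B)^2>0$, a contradiction. □

## 3 Algorithms for computing locked equilibria

Theorem 2(b) reduces the search from dimension $n$ to dimension $D_k$. For scalar players, $M_1=2n-1$, so for $m<2n$ it suffices to maximize and to minimize $x_1$. The next value is $M_2=4n-5$, which we treat by bisection. We then give two methods for larger $k$. None of the methods evaluates an objective function.

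### 3.1 A polynomial bisection method

Let all constraints be linear and shared, let Assumption 1(a) hold, and let $n_1=n_2=1$ and $m\le4n-5$. One of the four sign patterns occurs at most $n-2$ times in the first two columns of $A$. After changing the signs of $x_1$ and $x_2$ if necessary, this pattern is $(+,+)$.

Let $x(s)$ be the point that lexicographically maximizes $(x_2,\dots,x_n)$ over $\{x\in X\mid x_1=s\}$. For $j=1,2$, we say that $s$ has *type $j$* if some row active at $x(s)$ has a negative $j$-th entry. For rational data, Cramer's rule gives a number $K$ of polynomial encoding length that bounds the numerators and denominators of all vertex coordinates.

**Algorithm 1: Bisection Method**

`(S.0)`: Let $s_1$ be the first coordinate of a vertex maximizing $x_2$, and let $s_2:=\max_{x\in X}x_1$.

`(S.1)`: If $s_2-s_1<K^{-2}$, go to `(S.3)`.

`(S.2)`: Let $s:=(s_1+s_2)/2$. If $s$ has type 1, set $s_1:=s$. Otherwise set $s_2:=s$. Go to `(S.1)`.

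`(S.3)`: If $[s_1,s_2]$ contains a rational number $s^*$ with denominator at most $K$, return $x(s^*)$. Otherwise return $x(s_1)$.

**Theorem 5.** *Let all constraints be shared, with rational data satisfying Assumption 1(a). If $n_1=n_2=1$ and $m\le4n-5$, then Algorithm 1 returns a locked point in polynomial time.*

*Proof.* We consider only $s$ in the initial interval. The function $s\mapsto x_2(s)$ is concave and piecewise linear, and it attains its global maximum at the left endpoint. Hence $x(s)$ maximizes $\gamma x_1+x_2$ over $X$ for some $\gamma\ge0$. Duality gives a nonzero $y\ge0$, supported on $I(x(s))$, with

$$A^\top y=(\gamma,1,0,\dots,0)^\top.$$

By Lemma 1, the players $\nu\ge3$ cannot move. The first two columns have no zero entries, so each has a positive entry in an active row. Therefore $x(s)$ is locked if $s$ has both types.

At the left endpoint we may take $\gamma=0$, so this endpoint has type 1. At the right endpoint, $x(s)$ maximizes $x_1$, and the same argument gives type 2. Each $x(s)$ is a vertex of a hyperplane section of $X$. It thus lies on an edge of $X$ and has at least $n-1$ active rows. Not all of them have the pattern $(+,+)$, so every $s$ has a type. Consequently $s_j$ has type $j$ throughout the algorithm.

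The map $s\mapsto x(s)$ is continuous, by Hoffman's error bound applied successively to the linear programs that define it. On an interval containing no first coordinate of a vertex, $x(s)$ stays in the relative interior of one edge. The active set is constant there and can only grow at the endpoints.

The final interval contains at most one rational number with denominator at most $K$. So the active set of the returned point contains both $I(x(s_1))$ and $I(x(s_2))$, and this point is locked.

There are $O(\log K)$ iterations, each solving at most $n$ linear programs of polynomial size. Step `(S.3)` takes polynomial time by continued fractions [23, Chapter 6]. □

### 3.2 A grid method for private and nonlinear constraints

Let $X_P$ be the set defined by the private constraints. For $y\in\mathbb R^S_+$ put

$$X(y):=\{x\in X_P\mid g_i(x)\le y_i\text{ for }i\in S\}.$$

By convexity, $X(\mathbf 1)$ is bounded.

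**Assumption 2.** Players $1,\dots,k$ are scalar, where $k\ge1$, and their private constraints, if any, are lower bounds. For each $i\in S$ there is $j(i)\le k$ such that $\nabla_{j(i)}g_i<0$ on $X(\mathbf 1)$.

Under Assumption 1(a), Lemma 3 achieves this by sign changes whenever $k=\lfloor\log_2|S|\rfloor+1$ scalar players have no private constraints.

Choose $R,L\ge1$ such that $\sum_{j\le k}|x_j-x'_j|\le R$ and $|\nabla_jg_i(x)|\le L$ for all $x,x'\in X(\mathbf 1)$, $i\in S$, and $j\le k$. Let

$$C:=\{c\in[0,1]^k\mid\max_jc_j=1\}.$$

**Algorithm 2: Grid Method**

`(S.0)`: Choose $\varepsilon\in(0,1]$. Set $\mu:=\varepsilon^2/(2R)$ and $\ell:=\lfloor2(RL|S|/\varepsilon)^2\rfloor+1$.

`(S.1)`: Take a new $c\in C\cap\ell^{-1}\mathbb Z^k$ and compute a solution $x$ of

$$\min_{x\in X_P}\ \frac12\sum_{i\in S}g_i(x)_+^2-\mu\sum_{j\le k}c_jx_j.\tag{9}$$

Set $y_i:=g_i(x)_+$ for $i\in S$.

`(S.2)`: If for each $j\le k$ either $c_j=0$ or there is $i\in S$ with $j(i)=j$ and $y_i>0$, return $(x,y)$. Otherwise go to `(S.1)`.

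**Theorem 6.** *Let Assumptions 1 and 2 hold. Then Algorithm 2 stops after at most*

$$k\,(2RL|S|/\varepsilon)^{2k-2}$$

*convex programs. Its output satisfies $\|y\|\le\varepsilon$, and $x$ is a locked point of $X(y)$.*

*Proof.* We first derive three estimates and then apply a covering argument.

a) Let $x\in X_P$ and $y=g_S(x)_+$. Convexity gives $x/\max\{1,\|y\|\}\in X(\mathbf 1)$. If the objective in (9) at $x$ does not exceed its value $0$ at the origin, then

$$\|y\|^2\le2\mu R\max\{1,\|y\|\}=\varepsilon^2\max\{1,\|y\|\}.$$

This implies $\|y\|\le\varepsilon$. Hence (9) is solvable, and its solutions lie in $X(\mathbf 1)$.

At a solution there are multipliers $\eta_i\ge0$ for the active private constraints such that

$$\sum_{i\in S}y_i\nabla g_i(x)+\sum_{i\notin S}\eta_i\nabla g_i(x)=\mu\,(c,0).\tag{10}$$

Since the first $k$ players have only lower bounds,

$$\sum_{i\in S}y_i\nabla_jg_i(x)\ge\mu c_j\qquad(j\le k).\tag{11}$$

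Some $c_j$ equals $1$, so $\max_iy_i\ge\mu/(L|S|)$.

Let $(x',y')$ belong to another $c'\in C$. If $y_i>0$, convexity gives $\nabla g_i(x)^\top(x'-x)\le y_i'-y_i$. The optimality of $x$ therefore yields $y^\top(y'-y)\ge\mu\sum_jc_j(x_j'-x_j)$. Adding the symmetric inequality, we obtain

$$\|y-y'\|^2\le\mu R\,\|c-c'\|_\infty.\tag{12}$$

b) The grid divides $C$ into closed $(k-1)$-dimensional cubes of side $1/\ell$. In each cube choose a corner and an index $i$ of a largest component of the corresponding $y$. Label the cube with $j(i)$. Since $\mu R/\ell<\mu^2/(L|S|)^2$, inequality (12) shows that $y_i>0$ at all corners of this cube.

Let $C_j$ be the union of $\{c\in C\mid c_j=0\}$ and the cubes labeled $j$. These closed sets cover $C$. They have a common point by Scarf's form of the Knaster-Kuratowski-Mazurkiewicz lemma [21]. Indeed, identify $C$ radially with the unit simplex. Without a common point, the normalized vector $(\operatorname{dist}[c,C_j])_{j\le k}$ would define a continuous self-map that takes every face into itself. Such a map is onto, whereas each of its values has a zero component.

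Each $C_j$ is a union of faces of grid cubes, so the intersection contains a grid point. This point passes the test in `(S.2)`. There are at most $k(\ell+1)^{k-1}$ grid points, and $\ell+1\le(2RL|S|/\varepsilon)^2$.

c) Consider the returned pair. Every constraint with $y_i>0$ is active at $x$ in $X(y)$, and $y\ne0$. Shifting constraints does not affect Assumption 1. By (10) and Lemma 1, neither the players $\nu>k$ nor the players $j\le k$ with $c_j=0$ can move.

For each remaining player, `(S.2)` provides an active constraint with a negative partial derivative, and (11) provides one with a positive partial derivative. By convexity he cannot move either. □

For linear constraints, (9) is a convex quadratic program. In this case the method can be made exact. Repeat it with $\varepsilon=1,\frac12,\frac14,\dots$, and test by linear programming whether the constraints active at $x$ in $X(y)$ can be simultaneously active in $X$. A point that passes the test is locked, since this property depends only on the active rows. The test succeeds after finitely many rounds. Otherwise one index set would fail infinitely often, although it is active at an accumulation point of the corresponding outputs.

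### 3.3 A pivoting method and its smoothed complexity

We use the unit right-hand side model from the smoothed analysis of linear programming [24, 5]. All constraints are shared, and $X=\{x\mid Ax\le\mathbf 1\}$ with

$$a_i=\bar a_i+\sigma\gamma_i,\qquad\|\bar a_i\|\le1,\qquad0<\sigma\le1.\tag{13}$$

Here the $\bar a_i$ are arbitrary and the $\gamma_i$ are independent standard Gaussian vectors. Almost surely, all vertices are nondegenerate and the rank conditions of Theorem 2 hold. The random set $X$ may be unbounded, in which case the algorithm is not run.

**Algorithm 3: Pivoting Method**

`(S.0)`: Choose the least $k\ge1$ with $m\le M_k$. Put a vertex maximizing $x_1$ and a vertex minimizing $x_1$ in a queue.

`(S.1)`: Remove a vertex $x$ from the queue. If it is locked, return $x$.

`(S.2)`: Add to the queue all neighbors of $x$ that are $W_k$-vertices and have not been added before. Go to `(S.1)`.

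We need a rough bound on the number of $W_k$-vertices. The proof adapts the argument of Dadush and Huiberts [5] for planes, which builds on [17]. We make no attempt to optimize the exponents.

**Lemma 4.** *In the model (13), let $n<m\le2^n$ and $D:=D_k$. The expected number of $W_k$-vertices is at most*

$$1+6D\,(216\,n^5/\sigma^3)^{D-1}.$$

*Proof.* Write $W:=W_k$. Almost surely, $W$ is not contained in the span of any $n-1$ rows. For $D=1$, a vertex maximizing $x_1$ or $-x_1$ then has positive multipliers and is the unique maximizer, so there are at most two $W_k$-vertices. Let $D\ge2$, and let $\kappa_j$ be the volume of the $j$-dimensional unit ball.

a) For an $n$-subset $B$ of the rows, let $F_B:=\operatorname{conv}\{a_i\mid i\in B\}$. A vertex with active set $B$ is a $W_k$-vertex if and only if $F_B\cap W\ne\varnothing$. In that case let $v_B:=\operatorname{vol}_{D-1}(F_B\cap W)$, and let $v_B:=0$ for all other $B$. Let $\mathcal E_B$ be the event that $B$ defines a $W_k$-vertex and that $\|\gamma_i\|\le3n-1$ for $i\in B$.

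The tail bound $\mathbb P(\|\gamma_i\|>\sqrt n+t)\le e^{-t^2/2}$ and $m\le2^n$ give $\mathbb P(\max_i\|\gamma_i\|>3n-1)\le m^{-n}$. So the expectation in question is at most $1+\sum_B\mathbb P(\mathcal E_B)$.

The sets $F_B\cap W$ with $v_B>0$ lie on the boundary, in $W$, of $\operatorname{conv}\{0,a_1,\dots,a_m\}\cap W$. Almost surely, their pairwise intersections have dimension less than $D-1$. Monotonicity of the surface area of convex bodies gives $\sum_Bv_B\le D\kappa_D\max_i\|a_i\|^{D-1}$. Moreover, $\mathbb E\max_i\|\gamma_i\|^{2n}\le m(3n)^n\le(6n)^n$ and $1+\sqrt{6n}\le3n$. Hence

$$\sum_B\mathbb Ev_B\le D\kappa_D(3n)^{D-1}.\tag{14}$$

With $\rho:=\sigma^2/(72n^4)$, we show below that

$$\mathbb Ev_B\ge e^{-1}\kappa_{D-1}(\rho\sigma)^{D-1}\,\mathbb P(\mathcal E_B).\tag{15}$$

The lemma follows from (14), (15), and $\kappa_D\le2\kappa_{D-1}$.

b) Condition on the affine hull $h$ of $F_B$ and on the rows outside $B$. This determines whether $B$ defines a vertex. We may assume that it does and that $h\cap W\ne\varnothing$, since otherwise both conditional quantities in (15) vanish. As $0\notin h$, the set $h\cap W$ has dimension $D-1$.

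By the affine Blaschke-Petkantschin formula [22, Theorem 7.2.7], the conditional density of $(a_i)_{i\in B}$ on $h^n$ is proportional to $\operatorname{vol}_{n-1}(F_B)$ times the product of their Gaussian densities.

Choose orthonormal affine coordinates $a_i=(p_i,q_i)\in\mathbb R^{n-D}\times\mathbb R^{D-1}$ on $h$ in which $h\cap W=\{p=0\}$. The Gaussian factor splits into a density $\phi(p)$, with means $\bar p_i$, and a Gaussian density in $q$. All coordinates have variance $\sigma^2$.

Let $P(p)$ have the columns $(p_i,1)$, and let $Q$ have the columns $q_i$. For almost all $p$, the matrix $P(p)$ has full row rank. Let the columns of $U$ be an orthonormal basis of its kernel, and put

$$J(p):=\det(PP^\top)^{1/2},\qquad\Lambda(p):=\{y\ge0\mid Py=(0,1)\}.$$

Then

$$(n-1)!\operatorname{vol}_{n-1}(F_B)=J(p)\,|\det QU|,\qquad v_B=\operatorname{vol}_{D-1}(\Lambda(p))\,|\det QU|.$$

Let $\beta_j(p)$ be the Gaussian expectation of $|\det QU|^j$ over $q$. Under this distribution, the rows of $QU$ are independent with covariance $\sigma^2I$. The distance of each row from the span of the earlier rows has conditional second moment at least $\sigma^2$. Thus $\beta_2\ge\sigma^{2(D-1)}$, and $\beta_2\ge\beta_1^2$ gives $\beta_2\ge\sigma^{D-1}\beta_1$.

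On $\mathcal E_B$, the vector $p$ lies in

$$\mathcal P:=\{p\mid\Lambda(p)\ne\varnothing,\ \|p_i-\bar p_i\|\le3n,\ \|p_i-p_j\|\le6n\text{ for all }i,j\in B\}.$$

With a common normalizing constant $c_0$, the conditional quantities therefore satisfy

$$\mathbb P(\mathcal E_B)\le c_0\int_{\mathcal P}J\beta_1\phi\,dp,\qquad\mathbb Ev_B\ge c_0\,\sigma^{D-1}\int J\beta_1\operatorname{vol}_{D-1}(\Lambda)\,\phi\,dp.\tag{16}$$

c) Put $\eta:=2n\rho=\sigma^2/(36n^3)$, and dilate the $p_i$ about their centroid:

$$(Tp)_i:=p_i+\eta\Big(p_i-\frac1n\sum_jp_j\Big).$$

The linear map $T$ has determinant at least $1$. It preserves the kernel of $P$, and hence $\beta_1$, and it multiplies $J$ by $(1+\eta)^{n-D}$. For $p\in\mathcal P$, each $\|p_i-\bar p_i\|^2$ grows by at most $72\eta n^2$. Thus $\phi(Tp)\ge e^{-1}\phi(p)$.

Finally, if $y\in\Lambda(p)$, then $(y+\frac\eta n\mathbf 1)/(1+\eta)$ belongs to $\Lambda(Tp)$ and has all components at least $\rho$. So $\Lambda(Tp)$ contains a $(D-1)$-dimensional ball of radius $\rho$. Restricting the second integral in (16) to $T\mathcal P$ and changing variables proves (15) conditionally. Taking expectations completes the proof. □

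**Theorem 7.** *Consider the model (13) with $n<m\le M$, and let $k$ be chosen as in* `(S.0)`. *Almost surely, if $X$ is bounded, then Algorithm 3 returns a locked vertex. Apart from the two initial linear programs, the expected number of arithmetic operations is at most*

$$m\,(n/\sigma)^{O(D_k)}.$$

*If $n_1\le\dots\le n_N$, then $D_k=O(n_k\log(2m/n))$.*

*Proof.* The graph of a face of $X$ is connected. For $c'$ near $c$, the optimal face for $c'$ is contained in the optimal face for $c$. Hence the optimal vertices belonging to one connected component of $W_k\setminus\{0\}$ induce a connected graph. Each component contains $e_1$ or $-e_1$. So the search reaches every $W_k$-vertex unless it stops earlier, and Theorem 2(b) shows that it finds a locked one.

A vertex has $n$ neighbors, which are found with $O(mn^2)$ operations. Testing whether a vertex is a $W_k$-vertex means testing the nonnegative solvability of $n-D_k+1$ equations in $n$ unknowns. This requires checking at most $n^{D_k-1}$ bases.

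At a $W_k$-vertex, the players $\nu>k$ cannot move by Lemma 1. By Lemma 1 and the theorems of Gordan and Carathéodory, a player $\nu\le k$ cannot move if and only if some $n_\nu+1$ of his active blocks contain $0$ in their convex hull. The work per vertex is thus $m\,n^{O(D_k)}$. Since $m\le M<2^n$, Lemma 4 gives the asserted bound.

If the dimensions are ordered and $k\ge2$, the minimality of $k$ yields

$$m>M_{k-1}\ge2^{k-1}\,\frac{N-k+1}{N}\,n\ge\frac{2^{k-1}}{k}\,n.$$

Therefore $k=O(\log(2m/n))$, and $D_k\le kn_k$. □

The two initial linear programs have polynomial smoothed complexity [5]. Thus, for $m\le M$ and players of bounded dimension, an exact equilibrium is obtained in expected time polynomial in $n$ and $1/\sigma$ if $m=O(n)$, and quasi-polynomial if $m=n^{O(1)}$. Only the $k$ smallest players need to have bounded dimension.

We have not determined the exact existence threshold when two or more players are non-scalar. The least number of constraints that permits a polytope in general position without locked points then lies between $M+1$ and $\prod_\nu(n_\nu+1)$. We also do not know whether the quasi-polynomial bounds can be made polynomial.
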